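# Sharp Corridor Widths for Monitored Waypoint Following at Small Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verified safety net of Bohrer et al. accepts a steering command when the commanded arc passes within a tolerance $\varepsilon$ of the current waypoint. We ask how far from the planned path an untrusted controller can drive while all its commands are accepted. The answer depends on the rule for handing over from one waypoint to the next. Assume perfect sensing and waypoints between $\ell$ and $\rho\ell$ ahead. In the limit where $\varepsilon$ and the distance per control cycle are small compared with $\ell$, we: *i)* Prove that every rule which depends only on progress, and under which the plan itself is accepted, permits a deviation of $\coth(\pi/2)\,\varepsilon\approx1.09\,\varepsilon$, *ii)* Show that the best feedback rule with waypoints on a gently curved plan guarantees exactly $\coth(\pi/2+\ln\rho)\,\varepsilon$, and give that rule, and *iii)* Show that on straight plans the worst case for forward-moving waypoints has order $\rho^2\varepsilon$, which evenly spaced waypoints attain.

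## I. Introduction

Ground robots that share space with people need bounds on where they can go. Runtime monitors provide such bounds without trusting the control software, by testing each command before it takes effect. Bohrer, Tan, Mitsch, Sogokon, and Platzer [1] verified a monitor for waypoint following whose steering test asks whether the commanded arc comes within $\varepsilon$ of the waypoint. Avoiding obstacles is left to the planner.

How much clearance should the planner leave? The natural guess is $\varepsilon$, but the theorems of [1] concern reaching the waypoint and the speed on arrival. Their invariant refers to the *current* arc and waypoint, and the model allows both to change in every cycle. If waypoints $h\ge2\varepsilon$ apart are switched on arrival, a compliant controller can leave a straight plan by more than $h/7$, however small $\varepsilon$ is (Example 1).

Switching earlier helps. We study *hand-over rules* that keep the waypoint between $\ell$ and $\rho\ell$ ahead. For small tolerances and short control cycles, we bound the *inflation factor*, the worst deviation divided by $\varepsilon$:

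- A rule fixed in advance as a function of progress has factor at least $\coth(\pi/2)$, provided the plan itself passes the test. Constant lookahead attains this on gently curved plans.
- On such plans, a rule that observes the robot and picks waypoints on the plan can reach $\coth(\pi/2+\ln\rho)$ and no less.
- On straight plans, waypoints that never move backward give a factor $O(\rho^2)$. Evenly spaced waypoints give $\Omega(\rho^2)$.

The first result is the hardest, because the controller must exploit every schedule, however irregular. All three hold for the nonlinear, sampled model.

## II. Related Work

### A. Verified Waypoint Following

- Kopylov et al. [2] verify navigation to a waypoint with prescribed heading and speed. Lin et al. [3] combine theorem proving with reachability analysis at runtime.
- Ishii [4] recently re-proved the guarantees of [1] for a single target and applied them to Autoware's pure-pursuit controller. We study what accumulates over many targets.
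- Safety along entire paths has been verified for specific controllers [5], [6]. Our upper bounds cover every controller that the monitor accepts.

### B. Choosing the Lookahead

The steering test is pure pursuit [7] with a tolerance. Its linearization at constant lookahead is a well-known oscillator with damping ratio $1/\sqrt2$ [8]. In practice the lookahead is scheduled by speed or learned [9], [10]. We know of no earlier worst-case optimality result over all lookahead rules.

### C. Oscillators with Bounded Inputs

- For constant coefficients, the largest response to a bounded input is Bulgakov's classical problem; see [11]. Thus the value $\coth(\pi/2)$ for the linearization at *constant* lookahead is not new. Our contribution is that no schedule improves on it.
- Shamma and Dahleh [12] showed that time variation does not help unrestricted linear compensators reject bounded disturbances. This does not settle the question within a restricted family such as ours. For decay rates, pulsating damping does beat constant damping [13].
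- Our proofs use Borůvka's map between consecutive extrema of solutions [14], an average of localized test functions in the spirit of IMS localization [15], and the barriers of differential games [16].

## III. Background: The Annulus Monitor

In [1], the waypoint has coordinates $(x,y)$ in the robot's frame, with $x$ forward and $y$ to the left. At speed $v\geq0$ and curvature $k$, these evolve by $\dot x=v(ky-1)$ and $\dot y=-vkx$. Each control cycle selects a waypoint and a curvature subject to the *steering test*

$$x>0,\qquad |k|\varepsilon\le1,\qquad |U|<\varepsilon,\qquad\text{where } U=\frac{k(x^2+y^2-\varepsilon^2)}{2}-y. \tag{1}$$

The robot then follows the arc for any duration up to a fixed maximum, during which $U$ is constant. The *goal* is the disc of radius $\varepsilon$ about the waypoint.

Further tests concern speed. They only remove behaviors, so our upper bounds ignore them. Our lower bounds use one feasible speed interval for all waypoints and a constant speed inside it, which passes those tests.

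**Example 1 (Hand-over on arrival).** Take a straight plan with waypoints $h\ge2\varepsilon$ apart. The robot follows the plan until it is $5\varepsilon/3$ from a waypoint. It then picks $k=1/\varepsilon$, which is accepted since $U=8\varepsilon/9$. After turning through $\theta$, its squared distance to the waypoint is

$$\varepsilon^2\left(\tfrac{43}{9}-\tfrac{10}{3}\sin\theta-2\cos\theta\right).$$

This decreases to $\varepsilon^2$ at some $\theta$ between $45^\circ$ and $50^\circ$. The robot is then short of the waypoint and less than $0.36\,\varepsilon$ to the left of the plan. So the next waypoint is more than $h$ away, at a bearing below $61^\circ$.

The arc through that waypoint has radius at least $h/2$ and $|U|\le\varepsilon/2$, so it is accepted. In its first half it reaches an offset of at least $(h/2)(1-\cos45^\circ)>h/7$. For $\varepsilon=1$ m and $h=70$ m, that is over 10 m.

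## IV. Hand-Over Model

Fix $\ell>0$ and $\rho\ge1$. A *plan* is a unit-speed $C^1$ curve $\gamma(s)$, $s\ge0$, made of locally finitely many lines and arcs with curvature $|\kappa|\le1/\ell$. Repeated laps of a circuit are allowed.

We write the robot's position as $\gamma(s)+e\,n(s)$, where $n$ is the left normal and the *progress* $s$ varies continuously. The *deviation* is $|e|$, and $\theta$ is the heading relative to the plan. Initially $s=e=\theta=0$.

A *run* is a finite sequence of cycles. In each, the hand-over rule supplies a waypoint, and the controller then picks any $k$ satisfying Eq. 1. Let $(\hat x,\hat y)$ be the waypoint's coordinates in the plan's frame at $\gamma(s)$ when the cycle starts. Its *lookahead* and *bias* are

$$\lambda=\sqrt{\hat x^2+\hat y^2},\qquad U_0=\frac{\kappa(\lambda^2-\varepsilon^2)}2-\hat y .$$

The bias is the value of $U$ for a robot that follows the plan exactly.

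**Definition 1.** Let $\delta>0$.

- A rule is *admissible* if always $\ell\le\lambda\le\rho\ell$, $\hat x\ge\ell/2$, and $|U_0|\le\varepsilon$. It is *centered* if, in addition, $|U_0|\le\delta\varepsilon$.
- A *schedule* is a rule whose waypoint is a function of $s$ alone.
- A run is *fine* if each cycle covers a distance of at most $\delta\ell$.
- A plan is *gentle* if $|\kappa|\le\delta\varepsilon/(2\rho^2\ell^2)$.

**From now on we assume $\varepsilon\le\delta\ell$.** Waypoints on the current line or arc, extended if necessary, meet the bias condition for centered rules. For small $\delta$, so do waypoints ahead on a gentle plan. Any fixed plan is gentle for a suitable $\ell\ge\varepsilon/\delta$ once $\varepsilon$ is small enough.

In all proofs we choose units with $\ell=1$, let primes denote $d/ds$, and put

$$E=e/\varepsilon,\qquad \Theta=\theta/\varepsilon,\qquad u=(U-U_0)/\varepsilon .$$

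**Lemma 1 (One cycle).** *Fix $\rho$ and $K$, and let $\delta$ be small. Suppose a cycle of a fine run under an admissible rule starts with $|E|,|\Theta|\le K$, and $\kappa$ varies by at most $2\delta\varepsilon$ during it. Then every $U\in(-\varepsilon,\varepsilon)$ is realized by an accepted curvature. Throughout the cycle,*

$$E'=(1+O(\delta))\,\Theta,\qquad \Theta'=\frac{2}{\lambda^2}\,(u-E-\hat x\,\Theta)+O(\delta), \tag{2}$$

*with constants depending only on $\rho$ and $K$.*

*Proof.* Let $\kappa_0$ be the plan's curvature as the cycle starts. Rotating $(\hat x,\hat y-e)$ by $-\theta$ gives

$$x=\hat x+O(\varepsilon)>0,\qquad y=\hat y-e-\hat x\theta+O(\varepsilon^2),\qquad x^2+y^2=\lambda^2-2\hat ye+e^2 .$$

Admissibility gives $\hat y=\kappa_0\lambda^2/2+O(\varepsilon)$. Solving the definition of $U$ for $k$ therefore yields

$$k=\kappa_0+\kappa_0^2e+\frac2{\lambda^2}(U-U_0-e-\hat x\theta)+O(\varepsilon^2).$$

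In particular $|k|\varepsilon\le1$. The exact equations of motion relative to the plan are

$$e'=(1-\kappa e)\tan\theta,\qquad \theta'=\frac{k(1-\kappa e)}{\cos\theta}-\kappa .$$

Both right sides are $O(\varepsilon)$, so $E$ and $\Theta$ change by $O(\delta)$ during the cycle. Moreover $\theta'=k-\kappa_0-\kappa_0^2e+O(\delta\varepsilon)$. Substitute for $k$ and divide by $\varepsilon$. ∎

The hypothesis on $\kappa$ holds on gentle plans. For lower bounds on other plans we use *grid runs*. Their cycles end at the points of a fixed partition of the $s$-axis that has mesh at most $\delta/2$ and contains every junction of the plan. The model allows these runs because cycles may end early.

## V. Deviation Guarantees

We state the three theorems before proving them. Each holds for all sufficiently small $\delta$. The threshold depends only on $\rho$ and, where it appears, $\Gamma$. It does not depend on the plan or the rule.

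**Theorem 1 (Schedules).** *Let $\Gamma<\coth(\pi/2)$. There is $S=S(\rho,\Gamma)$ such that, for every plan and every admissible schedule, some fine run has $|e|>\Gamma\varepsilon$ at a progress $s\le S\ell$.*

A rule that observes the robot can do better. Write $\operatorname{clip}$ for the nearest point of $[\ell,\rho\ell]$.

**Theorem 2 (Feedback).** *Let $\Gamma_\rho=\coth(\pi/2+\ln\rho)$.*

*i) Let $\Gamma>\Gamma_\rho$. On a gentle plan, choose in each cycle the first plan point ahead with lookahead*

$$\lambda=\operatorname{clip}\frac{2(\varepsilon-e\operatorname{sgn}\theta)}{|\theta|}\qquad(\lambda=\rho\ell\ \text{ if }\theta=0). \tag{3}$$

*Then every fine run has $|e|\le\Gamma\varepsilon$ throughout, and a curvature satisfying Eq. 1 always exists.*

*ii) Let $\Gamma<\Gamma_\rho$. For every plan and every centered rule, even one that uses the entire history, some fine run reaches $|e|>\Gamma\varepsilon$.*

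For $\rho=1$, Eq. 3 is the constant schedule, so the constant in Theorem 1 is sharp. Numerically, $\Gamma_1\approx1.090$, $\Gamma_2\approx1.022$, and $\Gamma_3\approx1.010$. A wide lookahead range thus helps a well-chosen rule. The last theorem shows how much it can cost otherwise.

**Theorem 3 (Forward-moving waypoints).** *Let the plan be straight, with waypoints on it.*

*i) Under every admissible rule whose waypoint never moves backward, every fine run has $|e|\le(2\rho^2+2)\varepsilon$.*

*ii) Let $\rho\ge3$ and $h=(\rho-1)\ell$. Place waypoints at progress $\ell+h,\ \ell+2h,\dots$, and replace each once its lookahead has fallen to $\ell$. Then some fine run reaches $|e|>(\rho-2)^2\varepsilon/16$.*

### A. Proving the Bound for Schedules

Put $q=2/\lambda^2$ and $p=2\hat x/\lambda^2$. Without its error terms, Eq. 2 becomes

$$E''+pE'+qE=qu,\qquad \frac2{\rho^2}\le q\le2,\qquad 0\le p\le\sqrt{2q}. \tag{4}$$

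The *response* to $u$ is the solution with $E(0)=E'(0)=0$.

**Proposition 1.** *For $1\le\Gamma<\coth(\pi/2)$ there is $S=S(\rho,\Gamma)$ such that, for all measurable $p,q$ as in Eq. 4, some input with $|u|\le1$ has a response with $\max_{[0,S]}|E|>\Gamma$.*

We use Jacobi's criterion [17, Ch. XI]. Suppose $(aY')'+bY=0$, with $a>0$ and $a,b$ smooth, has a solution without zeros in the interior of a compact interval. Then $\int(aF'^2-bF^2)\ge0$ for every Lipschitz $F$ that vanishes at the endpoints.

*Proof.* The constraints on $(p,q)$ are convex. Responses depend continuously on $(p,q)\in L^1[0,S]$, uniformly in $u$. By mollifying and slightly increasing $\Gamma$, we may assume that $p$ and $q$ are smooth.

Suppose all responses satisfy $|E|\le\Gamma$ on $[0,S]$, where $S>17\rho$. We bound $S$ in terms of $\rho$ and $\Gamma$. Put $P(s)=\exp\int_0^sp$ and $Q=qP$. The homogeneous equation is $(P\phi')'+Q\phi=0$.

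*Step 1: Solutions oscillate.* Let $w$ be one arch of a sine on an interval of length $8\rho$, and let $F=P^{-1/2}w$. Since $p^2\le2q$,

$$\int(PF'^2-QF^2)=\int\Big(\big(w'-\tfrac p2w\big)^2-qw^2\Big)\le\int\Big(3w'^2-\tfrac q4w^2\Big)<0 .$$

The last inequality uses $3\pi^2/64<1/2$. So every solution vanishes in both $[0,8\rho]$ and $[9\rho,17\rho]$, and has a critical point between these zeros.

Take solutions with $P(\phi_1\phi_2'-\phi_2\phi_1')=1$, and write

$$(P\phi_1',P\phi_2')=R\,(\cos\psi,\sin\psi),\qquad R>0.$$

Differentiation gives $R^2\psi'=Q$. Every solution has $P\phi'=cR\sin(\psi-\psi_0)$ for constants $c,\psi_0$. So $\psi$ advances by $\pi$ between consecutive critical points of a nonzero solution. At these points $\phi=\pm c/R$, with alternating signs.

Define $t_1$ by $\psi(t_1)=\psi(0)+\pi$. The solution with $\phi'(0)=0$ shows that $t_1\le17\rho$. For $t\ge t_1$, define $g(t)$ by $\psi(g(t))=\psi(t)-\pi$, and put $\mu(t)=R(g(t))/R(t)$.

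A solution with $\phi'(g(t))=0$ then has $\phi'(t)=0$ and $\phi(t)=-\mu(t)\phi(g(t))$. Differentiating the definition of $g$ gives

$$Q(g(t))\,g'(t)=\mu(t)^2Q(t). \tag{5}$$

*Step 2: Switching the input at each extremum.* Define

$$N(t)=1\quad(t<t_1),\qquad N(t)=2+\mu(t)N(g(t))\quad(t\ge t_1).$$

Both states $(E,E')=(\pm(N(t)-1),0)$ are reachable at $t$. For $t<t_1$, use $u=0$. Inductively, start from $(1-N(g(t)),0)$ at $g(t)$ and use $u=1$, so that $E-1$ solves the homogeneous equation. Symmetry gives the other sign. Hence $2<N\le1+\Gamma$ on $[t_1,S]$.

Put $r=\exp(-\pi)$ and $N_*=2/(1-r)=1+\coth(\pi/2)$. On $[t_1,S]$, define the *slack* $\eta$ by

$$1-2/N=r(1-\eta).$$

Since $1+\Gamma<N_*$, we have $\eta_0\le\eta<1$ for some $\eta_0=\eta_0(\Gamma)>0$.

Let $\omega=(N/N_*)^2\le1$. On $[t_1,S]$ we have $\sqrt\omega=(1-r)/(1-r+r\eta)$. Hence $\omega\ge(1-r)^2>0.91$ and $1-\omega\le0.1\,\eta$ there, which gives

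$$\frac12\Big(\omega+\frac1\omega\Big)=1+\frac{(1-\omega)^2}{2\omega}\le1+0.006\,\eta. \tag{6}$$

We now use $z(t)=\int_0^t\omega Q$ as the independent variable. By Eq. 5,

$$\frac{d}{dt}z(g(t))=\Big(\frac{\mu(t)N(g(t))}{N(t)}\Big)^2z'(t)=r^2(1-\eta)^2z'(t).$$

Integrate from $t_1$, where $g=0$, and use $(1-\eta)^2\le1-\eta$. With $z_1=z(t_1)$,

$$z(g(t))\le r^2z(t)\big(1-\beta(z(t))\big),\qquad \beta(z)=\frac1z\int_{z_1}^z\eta\,dz\in[0,1). \tag{7}$$

Thus small responses force consecutive extrema far apart in $\ln z$.

*Step 3: An inequality between consecutive extrema.* The flux $J=P\phi'$ solves $(J'/Q)'+J/P=0$, and one such flux has no zero inside $[g(t),t]$. By Jacobi's criterion, the quadratic form

$$\mathcal E(F)=\int\Big(\frac{F'^2}{Q}-\frac{F^2}{P}\Big)ds=\int\omega F_z^2\,dz-\int F^2d\xi,\qquad d\xi=\frac{ds}{P},$$

is nonnegative on functions supported in $[g(t),t]$.

Fix $c\in[z_1,r^2z(S)]$, and abbreviate $\beta=\beta(c/r^2)>0$. By Eq. 7, $\mathcal E$ is nonnegative on functions supported in $c(1-\beta)\le z\le c/r^2$. We use two such functions. The first is

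$$F_c(z)=\sqrt z\,\sin\Big(\tfrac12\ln\frac zc\Big)\quad\text{on }[c,c/r^2],\qquad F_c=0\text{ elsewhere}.$$

The second is the piecewise linear tent $G$ with values $0,1,0$ at $c(1-\beta)$, $c$, and $2c$. Since $\omega\le1$,

$$\mathcal E(G)\le\frac1{c\beta}+\frac1c\le\frac2{c\beta}.$$

The two functions are nonnegative and overlap on $[c,2c]$, where $F_c$ increases and $G_z=-1/c$. So the associated bilinear form satisfies

$$\mathcal E(F_c,G)\le-0.91\,\frac{F_c(2c)}c\le-\frac{0.43}{\sqrt c}.$$

The Cauchy–Schwarz inequality for the nonnegative form $\mathcal E$ now gives

$$\mathcal E(F_c)\ge0.09\,\beta(c/r^2). \tag{8}$$

*Step 4: Averaging over the position of the extrema.* Put $\tau(s)=\int_0^s\sqrt{2q}$. Both $p$ and $q$ are at most $\tau'$. With $c_0=2/(\rho N_*)^2$, it follows that

$$c_0s\le z(s)\le\exp\tau(s)\le\exp(2s). \tag{9}$$

Let $z_-=\exp(34\rho)/r^2\ge z_1/r^2$ and $z_+=r^2z(S)$. If $z_+\le z_-$, then Eq. 9 already bounds $S$. Otherwise let $I=[z_-,z_+]$.

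For each fixed $z$, the substitution $\varphi=\frac12\ln(z/c)$ gives

$$\int_0^\infty F_c(z)^2\,\frac{dc}c=\pi z,\qquad \int_0^\infty(\partial_zF_c)^2\,\frac{dc}c=\frac{\pi}{2z}.$$

Integrate Eq. 8 against $dc/c$ over $[r^2z_-,z_+]$. For $z\in I$, this range contains every $c$ that contributes to these two integrals. Outside $I$, the supports cover a set of $dz/z$-measure $4\pi$. Also $z\beta_z=\eta-\beta$, so $\int_I\beta\,dz/z\ge\int_I\eta\,dz/z-1$. After division by $\pi$ we obtain

$$\int_Iz\,d\xi\le\int_I\Big(\frac\omega2-0.028\,\eta\Big)\frac{dz}z+7. \tag{10}$$

By the inequality of arithmetic and geometric means,

$$d\tau\le\Big(\frac zP+\frac Q{2z}\Big)ds=z\,d\xi+\frac{dz}{2\omega z}.$$

Combining this with Eqs. 6 and 10,

$$\int_Id\tau\le(1-0.02\,\eta_0)\ln z_++7 .$$

On the other hand, Eq. 9 gives $\int_Id\tau\ge\ln z_+-2z_-/c_0$. Therefore

$$0.02\,\eta_0\ln z_+\le7+2z_-/c_0.$$

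Since $z_+\ge r^2c_0S$, this bounds $S$ in terms of $\rho$ and $\Gamma$. ∎

*Proof of Theorem 1.* Choose $\Gamma'\ge1$ with $\Gamma<\Gamma'<\coth(\pi/2)$, and take $S=S(\rho,\Gamma')$ from Proposition 1. Fix a grid on $[0,S]$. The schedule then determines $p$, $q$, and $u_0=U_0/\varepsilon$ as constants on each cell, whatever the controller does.

Let $u^*$ be the input given by Proposition 1. The responses to $u^*-u_0$ and $-u^*-u_0$ differ by twice the response to $u^*$. So, after changing the sign of $u^*$ if necessary, the response to $u^*-u_0$ exceeds $\Gamma'$ in modulus somewhere.

Let the controller choose $U=(1-\delta)\varepsilon\bar u$, where $\bar u$ is the mean of $u^*$ on the current cell. Since $q$ is constant on cells,

$$\int_0^sq\,\big(u^*-(1-\delta)\bar u\big)=O(\delta)\qquad(0\le s\le S).$$

Choose $K=K(\rho,S)$ to exceed, by at least one, $|E|$ and $|E'|$ for all responses with $|u|\le2$. By Lemma 1 and Gronwall's inequality, the run stays within $O(\delta)$ of the response to $u^*-u_0$. The constants depend only on $\rho$ and $S$. For small $\delta$, the run therefore reaches $|E|>\Gamma$. ∎

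### B. Proving the Feedback Bounds

While the robot drifts left, the controller wants $u=1$ and the rule wants the smallest $\Theta'$. For $\Theta\ge0$, define

$$H(w,\Theta)=\min_{1\le\lambda\le\rho}\Big(\frac{2w}{\lambda^2}-\frac{2\Theta}{\lambda}\Big).$$

For $\Theta>0$, the minimizer is $\operatorname{clip}(2w/\Theta)$. With $w=1-E$, this is Eq. 3. The function $H$ is Lipschitz, and

$$H(w+\sigma,\Theta)\ge H(w,\Theta)+2\sigma/\rho^2\qquad(\sigma\ge0). \tag{11}$$

Put $m=\exp(-\pi)/\rho^2$. Then $\Gamma_\rho=(1+m)/(1-m)$ is the fixed point of $M\mapsto1+m(1+M)$.

**Lemma 2 (Barrier).** *For $c>0$ and $M\ge0$, there is a $C^1$ function $B=B_{c,M}$ on $[-M,\ c+m(c+M)]$ that vanishes at the endpoints, is positive between them, and satisfies $dB/dE=H(c-E,\sqrt{2B})$.*

*Proof.* Solve $w'=-\Theta$, $\Theta'=H(w,\Theta)$ from $w_0=c+M$ and $\Theta=0$. The solution has three phases, each verified by substitution.

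1. The minimizer is $\lambda=\rho$. With $t=s/\rho\in[0,\pi/2]$, we have $w=w_0\exp(-t)(\cos t+\sin t)$ and $2w/\Theta=\rho(1+\cot t)$. The phase ends at $w_1=w_0\exp(-\pi/2)$.
2. The minimizer $\lambda$ falls from $\rho$ to $1$ at unit rate. Here $w=w_1\lambda^2/\rho^2$ and $2w/\Theta=\lambda$. The phase ends at $w_2=w_1/\rho^2$.
3. The minimizer is $\lambda=1$. After further progress $t\in[0,\pi/2]$, we have $w=w_2\exp(-t)(\cos t-\sin t)$ and $\Theta=2w_2\exp(-t)\cos t$.

So $\Theta$ first returns to zero at $w=-mw_0$. Let $B$ be $\Theta^2/2$ as a function of $E=c-w$. ∎

*Proof of Theorem 2 i).* Since $\Gamma>\Gamma_\rho$, we can choose $c>1$ and $M_2$ with

$$M_1:=c+m(c+\Gamma)<M_2<\Gamma .$$

Let $B=B_{c,\Gamma}$ and $K=1+\Gamma+\max\sqrt{2B}$. Suppose a run first reaches $|E|=M_2$ or $|\Theta|=K$ at progress $s^*$. Lemma 1 applies up to $s^*$. Because the plan is gentle, $\hat x=\lambda+O(\delta)$ and $|u|\le1+\delta$.

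Consider a maximal open interval before $s^*$ on which $\Theta>0$. It begins with $\Theta=0$. It also begins with $E\le c$, since otherwise Eq. 2 would give $\Theta'<0$.

During the cycle in which it begins, $\Theta=O(\delta)$ and $E\in[-M_2,c+O(\delta)]$. On that range $B$ is bounded away from zero. So $D=\Theta^2/2-B(E)$ is negative in this cycle.

Each later cycle in the interval starts with $\Theta>0$, so Eq. 3 selects the minimizer at its start. By Eqs. 2 and 11,

$$\Theta'\le H(1-E,\Theta)+O(\delta)\le H(c-E,\Theta)-\frac{2(c-1)}{\rho^2}+O(\delta).$$

At a first zero of $D$ in the interval, the left derivative would be

$$D'=\Theta\big(\Theta'-(1+O(\delta))H(c-E,\Theta)\big)<0,$$

which is impossible. So $D<0$, and hence $E\le M_1$ and $\Theta\le K-1$, throughout the interval.

Since $E$ increases only on such intervals, both bounds hold on all of $[0,s^*]$. The mirror argument gives $E\ge-M_1$ and $\Theta\ge1-K$. This contradicts the choice of $s^*$. Thus $|E|<\Gamma$ always, and Lemma 1 always supplies an accepted curvature. ∎

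*Proof of Theorem 2 ii).* We may assume $\Gamma\ge1$. Put

$$\sigma=\min\Big\{\frac m4,\ \frac{1+m(1+\Gamma)-\Gamma}{3}\Big\}>0,\qquad c=1-\sigma .$$

We build a grid run, stop when $|E|$ exceeds $\Gamma$, and apply Lemma 1 with $K=6$.

Suppose a cycle starts with $E=-M$, where $0\le M\le\Gamma$, and with $0\le\Theta\le O(\delta)$. This holds initially. Let $B=B_{c,M}$. Its right endpoint $M_1=c+m(c+M)$ satisfies

$$M_1\ge M+\tfrac32\sigma,\qquad M_1\ge1+\tfrac m2.$$

The controller now keeps choosing $U=(1-\delta)\varepsilon$. Since the rule is centered, $u=1+O(\delta)$. Initially $\Theta'>0$. While $\Theta>0$, Eqs. 2 and 11 and $0\le\hat x\le\lambda$ give

$$H(c-E,\Theta)+\frac{\sigma}{\rho^2}\ \le\ \frac{d}{dE}\,\frac{\Theta^2}{2}\ \le\ 3+2\Gamma .$$

As $\Gamma<1.1$, the upper bound keeps $\Theta<5$, which justifies our choice of $K$.

The lower bound shows that $D=\Theta^2/2-B(E)$, initially nonnegative, increases whenever it is near zero. So $D>0$ on $(-M,M_1]$. The robot reaches $E=M_1$ after finite progress, because the solution in Lemma 2 does.

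Beyond $M_1$, we have $\Theta'\le-m/\rho^2+O(\delta)$ until the end of the cycle in which $\Theta$ returns to zero. The next cycle thus starts with $-O(\delta)\le\Theta\le0$ and $E\ge M+\sigma$. Repeat the construction in mirror image. Each swing gains at least $\sigma$, so $|E|$ eventually exceeds $\Gamma$. ∎

### C. Proving the Quadratic Bounds

On a straight plan, let $L(s)$ be the remaining distance along the plan to the current waypoint. Then $L'=-1$, except for upward jumps at hand-overs. Since $U_0=0$ and $\hat x=\lambda=L+O(\delta)$, Lemma 1 gives

$$E+LE'+\tfrac12L^2E''=u+O(\delta). \tag{12}$$

*Proof of Theorem 3 i).* First suppose that $1\le L\le\rho$ and that the right side of Eq. 12 is a function $u$ with $|u|\le1$. Put

$$w=E-1,\qquad V=E',\qquad A=V+\frac{2w}L,\qquad Z=A-\frac{w+LV}{L^2}.$$

Between hand-overs,

$$A'=\frac{2(u-1)}{L^2}\le0,\qquad Z'=\frac{2(u-1)(L-1)}{L^3}\le0.$$

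At a hand-over, $A$ does not increase if $w\ge0$. Neither does $Z$ if also $V\le0$, because $\partial_LZ=V/L^2-2w(L-1)/L^3$.

Suppose $|V|$ first reaches a value $\bar V>4\rho$ at $s_2$. By symmetry, let $V(s_2)=-\bar V$, and take left limits at $s_2$. There $V'\le0$, so $w+LV\ge-2$. Hence $w>0$ and

$$Z(s_2)=\bar V+(w+LV)\Big(\frac2L-\frac1{L^2}\Big)\ge\bar V-2 .$$

Let $s_1$ be the last zero of $V$ before $s_2$, and let $s_0<s_1$ be the last zero of $w$ before $s_2$. Then $A(s_1)\le A(s_0)=V(s_0)\le\bar V$. Therefore

$$\bar V-2\le Z(s_2)\le Z(s_1)=A(s_1)\Big(1-\frac1{2L(s_1)}\Big)\le\bar V\Big(1-\frac1{2\rho}\Big).$$

This contradicts $\bar V>4\rho$, so $|V|\le4\rho$ always.

Wherever $w>0$ and $V\ge0$, we now have $2w/L\le A\le4\rho$. Thus $w\le2\rho^2$ everywhere, and $|E|\le2\rho^2+1$ by symmetry.

For an actual run, apply Lemma 1 with $K=5\rho^2$, and note that $L\ge1-2\delta$. Rescaling length and $E$ by factors $1+O(\delta)$ reduces Eq. 12 to the case just treated. Both bounds change by $O(\delta)$. So $K$ is never reached, and $|E|\le2\rho^2+2$. ∎

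*Proof of Theorem 3 ii).* First omit the error term in Eq. 12. On each leg, put $t=\rho/L\in[1,\rho]$ and $F=t^2E$. Then

$$F_t=2tE+\rho E',\qquad F_{tt}=2u .$$

With $h=\rho-1$, a hand-over resets $t$ to $1$ and maps

$$(F,F_t)\ \mapsto\ \big(F/\rho^2,\ F_t-2hF/\rho^2\big).$$

Choose $u=1$ on the first half of $[1,\rho]$ and $u=-1$ on the second half. Over the leg, $F$ gains $hF_t(1)+h^2/2$ and $F_t$ returns to its initial value. Since $h^2+2\rho-1=\rho^2$, the leg and its hand-over send

$$(F,F_t)=\frac{h^2}{4\rho}\,(-1,\ h)$$

to its negative. Reversing the input on alternate legs therefore gives a periodic orbit.

The linear part of the map for one leg has determinant $\Delta=\rho^{-2}<1$ and trace $T=1+(1-2h^2)/\rho^2$. These satisfy

$$1+\Delta-T=2h^2/\rho^2>0,\qquad 1+\Delta+T=4/\rho>0.$$

So both eigenvalues lie inside the unit circle, and the solution starting on the plan converges to the orbit.

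For $\rho\ge3$, the point $t=2$ lies in the first half of a leg. There the orbit has

$$|E|=\frac14+\frac{h^2(h-1)}{16\rho}>\frac14+\frac{(\rho-2)^2}{16}.$$

The solution thus exceeds the claimed bound after a number of legs that depends only on $\rho$. Take a grid run with $U=(1-\delta)\varepsilon u$ whose grid contains the hand-overs and the switches of $u$. By Lemma 1 and Gronwall's inequality, it follows the solution to within $O(\delta)$ over these legs. ∎

## VI. Conclusions and Lessons

The tolerance of the annulus monitor does not by itself bound the distance from the plan. The hand-over rule is safety-critical too, and belongs in the trusted part of the system. Under the assumptions of Theorem 2 i), a planner with clearance $W$ can use Eq. 3 with a tolerance slightly below $W\tanh(\pi/2+\ln\rho)$. No centered rule permits asymptotically more. Without feedback, constant lookahead is already asymptotically optimal on gentle plans, with a tolerance of about $0.917\,W$.

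These results assume exact sensing and Dubins kinematics. The upper bounds also require the hand-over rule and steering test to remain in force during braking. We have not computed the thresholds on $\delta$, the constants in Theorem 3 do not match, and the proofs are not mechanized. An explicit polynomial barrier for Eq. 3 would be the next step toward adding a corridor guarantee to the verified toolchain of [1].
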